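# ONE DOMINANT EIGENVALUE GENERICALLY SLOWS RMIL CONJUGATE GRADIENT METHODS WITH EXACT LINE SEARCH TO THE ORDER OF STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RMIL conjugate gradient (CG) method replaces the squared gradient norm in the Polak–Ribière–Polyak denominator by the squared norm of the previous direction. We show that this change, and every positive fraction of it, can destroy the speed of the CG method for almost every initial gradient. Consider a strictly convex quadratic and exact line searches. Fix all eigenvalues but the largest, and fix an initial gradient with nonzero components on the smallest, the largest and one intermediate eigenvalue. Once the largest eigenvalue is sufficiently large, the error decays no faster than $(1-C/\kappa)^k$, where $\kappa$ is the condition number and $C$ is independent of the problem. Thus RMIL and its three-term variants need $\Theta(\kappa\log(1/\epsilon))$ iterations on three-dimensional problems that linear CG solves in three. The cause is a trapping region for the search directions. A run that has entered it stays there under all sufficiently accurate strong Wolfe searches, with a tolerance independent of $\kappa$. An application to nonquadratic penalty functions is given under explicit nondegeneracy conditions.

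**Mathematics Subject Classification.** 65K05, 90C30, 65F10, 39A22.

**Keywords.** RMIL method, three-term conjugate gradient method, conjugacy condition, rate of convergence, penalty function.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$. Conjugate gradient (CG) methods approach the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

through the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1.2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The parameters of Hestenes and Stiefel [9] and of Polak, Ribière and Polyak [14, 15] are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{1.3}$$

On a strictly convex quadratic with exact line searches, both give the linear CG method. It terminates within $n$ steps, and it reaches relative accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps, where $\kappa$ is the condition number. The corresponding bound for steepest descent is $O(\kappa\log(1/\epsilon))$ [13].

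Rivaie *et al.* [17] introduced the parameter

$$\beta_k^{\rm RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2}, \tag{1.4}$$

whose convergence analysis was corrected by Dai [4]. Liu *et al.* [11] added a third term of the kind used in [19], which gives $g_k^Td_k=-\|g_k\|^2$ for every step size. Salihu *et al.* [18] then combined two such directions in the NTTRMIL method. They chose the weight from the secant equation and the Dai–Liao conjugacy condition [5], with the aim of approaching the Newton direction where $f$ is nearly quadratic.

The theory in these papers is mainly about global convergence, and the evidence for speed is numerical. This leaves open the question that motivates [18]: does an RMIL method behave like a CG method on a quadratic, or like steepest descent?

The closest results that we know concern other methods. Akaike [1] proved that steepest descent on a quadratic settles into a two-dimensional zigzag. The analogous question for restarted CG was raised by Forsythe [7] and resolved in [2]. Crowder and Wolfe [3] and Powell [16] showed that a wrong initial direction can reduce linear CG to linear convergence. Das Gupta *et al.* [6] computed unfavourable smooth convex instances for the PRP and Fletcher–Reeves methods. Kuruzov *et al.* [10] constructed nonquadratic functions on which the plane form of CG needs $\Omega(\kappa\log(1/\epsilon))$ iterations.

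Our lower bound needs neither a wrong first direction nor a function fitted to a trajectory. It holds, for example, for the matrix $\operatorname{diag}(1,2,\kappa)$ and any fixed initial gradient without zero entries, as soon as $\kappa$ is large. We treat the family

$$\beta_k=\frac{g_k^Ty_{k-1}}{\Delta_k},\qquad \Delta_k=(1-\tau)\|g_{k-1}\|^2+\tau\|d_{k-1}\|^2,\qquad 0<\tau\le1. \tag{1.5}$$

The value $\tau=1$ gives RMIL, and the excluded value $\tau=0$ gives PRP. The main results are as follows.

- On quadratics with one sufficiently dominant eigenvalue, every method (1.5) with exact line searches needs $\Theta(\kappa\log(1/\epsilon))$ iterations, provided the initial gradient has three suitable nonzero components (Theorem 4.1). The required size of that eigenvalue depends on $\tau$ and on the other data.
- On the same problems, RMIL asymptotically improves on the worst-case iteration count of steepest descent by a factor of more than $7$ (Theorem 4.3). By Theorem 4.1, this factor is bounded by an absolute constant.
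- Once the slow regime has been entered, it survives nonquadratic terms and line search errors of a fixed small relative size (Theorem 3.4).
- The slow regime is also entered on nonquadratic penalty functions for one linear constraint, with exact line searches, a large penalty parameter and a nondegenerate feasible start (Theorem 5.1).

Section 2 states the algorithm and measures its loss of conjugacy. Section 3 constructs the trapping region. Section 4 gives the rates on quadratics, Section 5 treats the penalty model, and Section 6 concludes.

## 2. Loss of conjugacy in RMIL methods and algorithm

Let $P_k=I-g_kg_k^T/\|g_k\|^2$. With $\beta_k$ and $\Delta_k$ from (1.5) and a real parameter $\eta_k$, define

$$d_k=\begin{cases}-g_k,&\text{if }k=0\text{ or }g_k^Ty_{k-1}\le0,\\[1mm] -g_k+\beta_kd_{k-1}-\dfrac{g_k^Td_{k-1}}{\Delta_k}\,(y_{k-1}-\eta_kP_ky_{k-1}),&\text{otherwise.}\end{cases} \tag{2.1}$$

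For $k\ge1$ we call the first case a restart. When $\tau=1$, the second line is the direction of [11] for $\eta_k=0$ and the Gram–Schmidt direction of [18] for $\eta_k=1$. NTTRMIL is (2.1) with $\tau=1$ and the weight in [18, (2.15)].

Multiplication by $g_k^T$ gives

$$g_k^Td_k=-\|g_k\|^2,\qquad\text{hence}\qquad\|d_k\|\ge\|g_k\|,\quad \Delta_{k+1}\ge\|g_k\|^2. \tag{2.2}$$

**Algorithm 1: RMIL family.**

**Step 1:** Choose $x_0\in\mathbb R^n$ and $\tau\in(0,1]$. Set $k=0$.

**Step 2:** If $g_k=0$, stop. Otherwise compute $d_k$ by (2.1).

**Step 3:** Find $\alpha_k>0$ that is either *exact*, meaning $g(x_k+\alpha_kd_k)^Td_k=0$, or a strong Wolfe step with tolerance $\sigma$, so that

$$|g(x_k+\alpha_kd_k)^Td_k|\le\sigma\|g_k\|^2. \tag{2.3}$$

**Step 4:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

The sufficient decrease part of the Wolfe conditions will not be needed. After an exact step the third term in (2.1) vanishes, so $\eta_k$ has no effect. We write $\|x\|_A^2=x^TAx$.

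**Theorem 2.1.** *Apply Algorithm 1 with exact steps to a strictly convex quadratic with Hessian $A$, condition number $\kappa$ and minimizer $x^*$. Then no restart occurs, the first two steps are those of linear CG, and*

$$\|x_{k+1}-x^*\|_A\le\frac{\kappa-1}{\kappa+1}\,\|x_k-x^*\|_A. \tag{2.4}$$

*If $g_0$ has nonzero components in at least three eigenspaces of $A$, then $g_{k+1}^Tg_k<0$ for all $k\ge2$. In particular, the algorithm does not terminate.*

*Proof.* Suppose that there is no restart at an index $k\ge1$. Since $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2$, we have

$$\beta_k=\omega_k\frac{g_k^TAd_{k-1}}{d_{k-1}^TAd_{k-1}},\qquad \omega_k=\frac{\|g_{k-1}\|^2}{\Delta_k}\in(0,1].$$

Put $S_k=(g_k^TAd_{k-1})^2/d_{k-1}^TAd_{k-1}>0$. From $g_{k+1}^Td_k=g_k^Td_{k-1}=0$ we obtain

$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\alpha_k\beta_kd_k^TAd_{k-1}=-\alpha_k\omega_k(1-\omega_k)S_k\le0. \tag{2.5}$$

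Also $g_1^Tg_0=0$. By induction, $g_k^Ty_{k-1}\ge\|g_k\|^2$ for all $k\ge1$, so there is no restart. As $\omega_1=1$, the first two steps are linear CG steps.

Next,

$$d_k^TAd_k=g_k^TAg_k-\omega_k(2-\omega_k)S_k\le g_k^TAg_k.$$

The decrease $\|g_k\|^4/(2d_k^TAd_k)$ of $f$ is therefore at least that of an exact steepest descent step from $x_k$. That step satisfies (2.4) by Kantorovich's inequality [13, Thm. 3.3], and hence so does ours.

Finally, a nonzero polynomial of degree at most two cannot vanish at three eigenvalues, so the last hypothesis gives $g_1,g_2\ne0$. For $k\ge2$ we have $\|d_{k-1}\|^2=\|g_{k-1}\|^2+\beta_{k-1}^2\|d_{k-2}\|^2>\|g_{k-1}\|^2$. Thus $\omega_k<1$, and (2.5) is strict. □

**Remark 2.2.** By Theorem 2.1, the original RMIL method, its truncation $\max\{\beta_k^{\rm RMIL},0\}$, the three-term RMIL method of [11] and NTTRMIL all generate the same iterates on quadratics with exact steps. In the nonterminating case they satisfy

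$$d_k^Ty_{k-1}=-(1-\omega_k)\,g_k^Ty_{k-1}<0\qquad(k\ge2),$$

whereas the Dai–Liao condition asks for zero after an exact step. No choice of $\eta_k$ removes this defect.

## 3. Convergence analysis

We now study objectives with one direction of high curvature.

**Assumption 3.1.** The objective is

$$f(x)=\psi(x)+\frac L2\,(v^Tx)^2,$$

where $\|v\|=1$, $L>0$, and $\nabla\psi$ is Lipschitz continuous with constant $M$.

Under this assumption,

$$\|y_k-L(v^Ts_k)v\|\le M\|s_k\|. \tag{3.1}$$

We first analyse the iteration obtained by neglecting the right-hand side.

A *state* is a pair $(g,d)$ with $g^Td=-\|g\|^2$. Write $g=h+pv$ with $h\perp v$, and suppose that $h\ne0$ and $p\ne0$. The unit vector

$$w=\frac1{\|g\|}\Big(-|p|\frac h{\|h\|}+\operatorname{sgn}(p)\|h\|v\Big)$$

lies in $\operatorname{span}\{h,v\}$ and is orthogonal to $g$. There are a unique number $t$ and a unique vector $z\perp h,v$ such that

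$$d=-g+\|g\|(tw+z).$$

With $\rho=|p|/\|h\|$, we have

$$v^Td=-\operatorname{sgn}(p)\|h\|(\rho-t),\qquad h^Td=-\|h\|^2(1+t\rho),\qquad \|d\|^2=\|g\|^2(1+t^2+\|z\|^2). \tag{3.2}$$

When $t>0$, we put $\nu=\|z\|^2/t^2$ and call $\xi=(\rho,t,\nu)$ the *coordinates* of the state. They do not change when $g$ and $d$ are scaled by a common positive factor.

The *ideal step* from a state with $v^Td\ne0$ is

$$y=\frac{\|g\|^2}{v^Td}\,v,\qquad g^+=g+y,\qquad \beta=\frac{y^Tg^+}{(1-\tau)\|g\|^2+\tau\|d\|^2},\qquad d^+=-g^++\beta d. \tag{3.3}$$

Since $d^Tg^+=0$, the pair $(g^+,d^+)$ is again a state.

**Lemma 3.2.** *If $0\le t<\rho$, then the ideal step satisfies $h^+=h$, $pp^+<0$, $\beta>0$ and*

$$\rho^+=\frac{1+t\rho}{\rho-t},\qquad t^+=\frac{\rho^+}{1+\tau(t^2+\|z\|^2)},\qquad \nu^+=\frac{\|z\|^2}{1+t^2}. \tag{3.4}$$

*Proof.* As $y$ is parallel to $v$, we have $h^+=h$. The equation $d^Tg^+=0$ and (3.2) give

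$$p^+=-\operatorname{sgn}(p)\|h\|\frac{1+t\rho}{\rho-t}.$$

Put $\omega=1/(1+\tau(t^2+\|z\|^2))$. Then $\beta=\omega p^+/(v^Td)>0$, so $v^Td^+=-(1-\omega)p^+$. By (3.2), this means $\rho^+-t^+=(1-\omega)\rho^+$, that is, $t^+=\omega\rho^+$.

Finally, $\|g^+\|(t^+w^++z^+)=\beta d$. On each side, divide the squared norm of the component orthogonal to $\operatorname{span}\{h,v\}$ by that of the component in this plane. This gives the formula for $\nu^+$. □

On the set $X=\{(\rho,t,\nu):0<t<\rho,\ \nu\ge0\}$, the ideal step is therefore the continuous map $\Phi:X\to X$ given by (3.4) with $\|z\|^2=\nu t^2$. It does not depend on $n$. Interiors and neighbourhoods below are taken relative to $X$.

**Theorem 3.3.** *For each $\tau\in(0,1]$ there is a compact set $K\subset X$ such that every orbit of $\Phi$ lies in the interior of $K$ at some positive time.*

*Proof.* Let $(\rho_k,t_k,\nu_k)$ be an orbit, and put $\tau_k=\tau(1+\nu_k)$. By (3.4),

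$$\rho_k-t_k=\tau_{k-1}t_kt_{k-1}^2,\qquad \rho_{k+1}=t_k+\frac{1+t_k^2}{\rho_k-t_k}.$$

Hence, for $k\ge1$,

$$t_{k+1}=\frac1{1+\tau_kt_k^2}\Big(t_k+\frac{1+t_k^2}{\tau_{k-1}t_kt_{k-1}^2}\Big),\qquad \nu_{k+1}=\frac{t_k^2}{1+t_k^2}\,\nu_k. \tag{3.5}$$

In this proof, the constants in $O(\cdot)$ and in the two-sided comparison $\asymp$ depend only on $\tau$.

**I. Decay of $\nu_k$.** The sequence $\nu_k$ is nonincreasing. If its limit were positive, the second relation in (3.5) would force $t_k\to\infty$. But $\tau_k\ge\tau$, so the first relation would give

$$t_{k+1}\le\frac1{\tau t_k}+\frac1{\tau^2t_kt_{k-1}^2}\to0,$$

a contradiction. After discarding finitely many terms we may assume that $\nu_k\le1$, and so $\tau\le\tau_k\le2$. Then

$$t_{k+1}\asymp\min\{t_k,t_k^{-1}\}+\frac1{t_kt_{k-1}^2},\qquad t_{k+1}t_kt_{k-1}^2\ge\frac14. \tag{3.6}$$

**II. A balanced index.** By the last inequality, some $j\ge1$ has $t_j\ge1/\sqrt2$. For every such $j$,

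$$t_jt_{j+1}\ge\frac{t_j^2}{1+2t_j^2}\ge\frac14,\qquad\text{so}\qquad \frac1{t_{j+1}t_j^2}\le\min\Big\{16\,t_{j+1},\frac2{t_{j+1}}\Big\}.$$

Thus (3.6) gives $t_{j+2}\asymp\min\{t_{j+1},t_{j+1}^{-1}\}$.

If $t_{j+1}\le1$, then $t_{j+2}\asymp t_{j+1}$. If $t_{j+1}>1$, then $t_{j+2}=O(1)$, and the same argument at $j+1$ gives $t_{j+3}\asymp t_{j+2}$. Consequently there is a constant $\Lambda=\Lambda(\tau)\ge2$ such that some index $k$ satisfies

$$t_k\le\Lambda,\qquad \Lambda^{-1}\le t_{k+1}/t_k\le\Lambda.$$

Call such an index *balanced*.

**III. Small balanced values grow.** Let $\delta_0=\delta_0(\tau)>0$ be small, and let $k$ be balanced with $t_k\le\delta_0$. By (3.6),

$$t_{k+2}\asymp t_k^{-3},\qquad t_{k+3}\asymp t_k.$$

Moreover $\nu_{k+2}\le t_k^2t_{k+1}^2$. Put $j=k+3$, $a=t_j$ and $a'=t_{j+1}$. Since $1/(t_jt_{j-1}^2)=O(a^5)$, relation (3.5) yields

$$\nu_i=O(a^4)\quad(i\ge j),\qquad a'=a\big(1-\tau a^2+O(a^4)\big). \tag{3.7}$$

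In particular, $j$ is balanced if $\delta_0$ is small enough. Two more applications of (3.5) give

$$t_{j+2}=\frac{1+a'^2}{\tau a^2a'(1+\tau a'^2)}\big(1+O(a^4)\big),\qquad t_{j+3}=\frac{1+\tau a'^2}{\tau^2a'^2\,t_{j+2}}\big(1+O(a^4)\big).$$

Combining these with (3.7), we find

$$t_{j+3}=\frac a\tau\Big(1+(3\tau-1)a^2+O(a^4)\Big)\ge a+a^3. \tag{3.8}$$

The inequality holds for small $\delta_0$, because $1/\tau>1$ when $\tau<1$, while $3\tau-1=2$ when $\tau=1$.

If all of $t_k,t_{k+3},t_{k+6},\dots$ were at most $\delta_0$, then all these indices would be balanced. By (3.8), the values $t_{k+3},t_{k+6},\dots$ would increase by at least $t_{k+3}^3$ each time, which is impossible. Hence some balanced index $i$ has $t_i>\delta_0$. At the next index,

$$\frac{\delta_0}\Lambda\le t_{i+1}\le\Lambda^2,\qquad 1+\tau\delta_0^2\le\frac{\rho_{i+1}}{t_{i+1}}\le1+2\Lambda^2,\qquad 0\le\nu_{i+1}\le1.$$

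These inequalities define a compact subset of $X$ that depends only on $\tau$. Take for $K$ a compact neighbourhood of it. □

We now return to Algorithm 1. Write $g_k=h_k+p_kv$, and let $\xi_k=(\rho_k,t_k,\nu_k)$ be the coordinates of $(g_k,d_k)$. The covering argument in the next proof is standard for dissipative dynamical systems; see [8].

**Theorem 3.4.** *There are constants $\varepsilon_0>0$ and $C_0\ge1$ and a compact set $K'\subset X$, depending only on $\tau$, with the following property. Let Assumption 3.1 hold with $M\le\varepsilon_0L$, and suppose that $\xi_{k_0}\in K$. Suppose also that each step from $k_0$ on is exact, or satisfies (2.3) with $\sigma\le\varepsilon_0$ and is followed by a weight $\eta_{k+1}\in[0,1]$. Then, for all $k\ge k_0$, we have $\xi_k\in K'$, $p_kp_{k+1}<0$ and*

$$\alpha_k\le\frac{C_0}L,\qquad\|d_k\|\le C_0\|h_k\|,\qquad\|h_{k+1}-h_k\|\le\frac{C_0^2M}L\|h_k\|. \tag{3.9}$$

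*In particular,*

$$\|g_k\|\ge\Big(1-\frac{C_0^2M}L\Big)^{k-k_0}\|h_{k_0}\|. \tag{3.10}$$

*Proof.* **I. Comparison with the ideal step.** Put $\varepsilon=M/L+\sigma$, with $\sigma=0$ for an exact step. Divide all vectors of iteration $k$ by $\|g_k\|$, so that $\|g_k\|=1$. Let $y,g^+,d^+$ be given by the ideal step from $(g_k,d_k)$. Suppose that, for some $\Gamma$,

$$\|d_k\|\le\Gamma,\qquad|v^Td_k|\ge\Gamma^{-1},\qquad y^Tg^+\ge\Gamma^{-1}. \tag{3.11}$$

The following estimates hold in norm for small $\varepsilon$, with constants depending only on $\Gamma$. By (3.1), (2.2) and (2.3),

$$y_k=\alpha_kL\big((v^Td_k)v+O(\varepsilon)\big),\qquad d_k^Ty_k=1+O(\varepsilon).$$

Therefore

$$\alpha_kL=(v^Td_k)^{-2}+O(\varepsilon),\qquad g_{k+1}=g^++O(\varepsilon). \tag{3.12}$$

It follows that $g_{k+1}^Ty_k>0$, so there is no restart. By (2.2) and (2.3), the third term of $d_{k+1}$ has norm at most $\sigma\|y_k\|$. Hence

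$$d_{k+1}=d^++O(\varepsilon). \tag{3.13}$$

Now let $\xi_k$ range over a compact subset of $X$. By (3.2) and Lemma 3.2, condition (3.11) holds with a common $\Gamma$; note that $y^Tg^+=p^+(p^+-p_k)\ge(p^+)^2$. By (3.2), the coordinates are smooth functions of the four scalars $\|h\|$, $p$, $v^Td$ and $\|d\|$. Thus $p_kp_{k+1}<0$ and

$$\xi_{k+1}=\Phi(\xi_k)+O(\varepsilon), \tag{3.14}$$

uniformly on compact subsets of $X$ and independently of $n$.

**II. Return to $K$.** For each $\xi\in K$, Theorem 3.3 gives $N(\xi)\ge1$ with $\Phi^{N(\xi)}(\xi)$ in the interior of $K$. By (3.14) and the continuity of $\Phi$, there are a neighbourhood $U(\xi)$, a compact set $K(\xi)\subset X$ and a number $\varepsilon(\xi)>0$ with the following property. Every run that starts in $U(\xi)$ and has $\varepsilon\le\varepsilon(\xi)$ stays in $K(\xi)$ for $N(\xi)$ steps, and is then in $K$.

Cover $K$ by finitely many sets $U(\xi)$. Let $2\varepsilon_0$ be the least of the corresponding numbers $\varepsilon(\xi)$, and let $K'$ be the union of $K$ and the corresponding sets $K(\xi)$. A run starting in $K$ then returns to $K$ infinitely often and never leaves $K'$.

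**III. The estimates.** Decrease $\varepsilon_0$ so that Part I applies on $K'$. The first two bounds in (3.9) follow from (3.12), (3.2) and the compactness of $K'$. The vector $h_k$ is the projection of $\nabla\psi(x_k)$ onto $v^\perp$, so $\|h_{k+1}-h_k\|\le M\alpha_k\|d_k\|$. This gives the third bound. After decreasing $\varepsilon_0$ again so that $C_0^2\varepsilon_0<1$, we obtain (3.10). □

The first direction $d_0=-g_0$ has $t=0$ and $z=0$, so Theorem 3.3 does not apply to it. The next lemma says what has to be checked at the start of a run.

**Lemma 3.5.** *Consider a family of runs with exact steps under Assumption 3.1, with fixed $v$ and $M/L\to0$. Suppose that, for some fixed $j$, the pair $(g_j,d_j)$ converges to a state with $h\ne0$, $p\ne0$, $t=0$ and $z\ne0$. Then, for each fixed $k\ge j$, the pair $(g_k,d_k)$ converges and $h_k\to h$. Moreover, there is a fixed $k_0>j$ such that eventually $\xi_{k_0}\in K$.*

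*Proof.* By Lemma 3.2, the ideal step takes the limit state into $X$, and all ideal steps preserve $h$. By Theorem 3.3, the ideal orbit reaches the interior of $K$ at some index $k_0$. Condition (3.11) holds near each state of this orbit, including the first. Hence (3.12), (3.13) and induction show that $(g_k,d_k)$ converges to the corresponding ideal state for each fixed $k\ge j$. □

**Remark 3.6.** The NTTRMIL weight need not lie in $[0,1]$. It is either zero or

$$\eta_{k+1}=\frac{\|y_k\|^2-g_{k+1}^Ty_k-t_{\rm DL}\,s_k^Td_k}{\|P_{k+1}y_k\|^2},\qquad\text{with }\ \|P_{k+1}y_k\|^2\ge\varphi\|y_k\|^2,$$

where $t_{\rm DL}>0$ and $\varphi\in(0,1)$ are the parameters in [18, (2.15)–(2.16)]. By (3.11) and (3.12), $|\eta_{k+1}|=O((1+t_{\rm DL}/L)/\varphi)$. The third term of $d_{k+1}$ has norm at most $\sigma(1+|\eta_{k+1}|)\|y_k\|$. Therefore Theorem 3.4 also holds for NTTRMIL with inexact steps, provided $\sigma(1+t_{\rm DL}/L)/\varphi$ is below an absolute constant.

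## 4. Rate results on quadratic functions

Fix $n\ge3$ and $0<\lambda_1\le\dots\le\lambda_{n-1}$. For $L>\lambda_{n-1}$, consider

$$f(x)=\tfrac12x^TAx-b^Tx,\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1},L),\qquad x_0=0,\qquad\kappa=L/\lambda_1. \tag{4.1}$$

With exact steps, Algorithm 1 commutes with translations and orthogonal changes of variables. So the diagonal form and the choice $x_0=0$ lose nothing, and $-b$ is the initial gradient.

Superscripts denote components. Call $b$ *admissible* if $b^{(1)}\ne0$, $b^{(n)}\ne0$, and $b^{(i)}\ne0$ for some $i<n$ with $\lambda_i>\lambda_1$. If $\lambda_{n-1}>\lambda_1$, almost every $b$ is admissible.

**Theorem 4.1.** *For each $\tau\in(0,1]$ there is a constant $C$, depending only on $\tau$, with the following property. For all $\lambda_1,\dots,\lambda_{n-1}$ and every admissible $b$, there exist $c>0$ and $L_0$ such that Algorithm 1 with exact steps, applied to (4.1) with $L\ge L_0$, satisfies*

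$$c\Big(1-\frac C\kappa\Big)^k\le\frac{\|x_k-x^*\|_A}{\|x_0-x^*\|_A}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\qquad\text{for all }k\ge0. \tag{4.2}$$

*The numbers $c$ and $L_0$ can be chosen uniformly for $b$ in any compact set of admissible vectors.*

*Proof.* The upper bound is (2.4). Assumption 3.1 holds with $v$ the last coordinate vector and $M=\lambda_{n-1}$. Put $B=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1})$, and write $g_k=(h_k,p_k)$ and $d_k=(u_k,q_k)$ in $\mathbb R^{n-1}\times\mathbb R$.

All limits below are taken as $L\to\infty$ and $g_0\to(h,p)$, where $(h,p)$ is a fixed admissible vector. The conclusion then holds uniformly in a neighbourhood of that vector, and hence on compact sets. Note that $h$ is not an eigenvector of $B$.

**I. The first three steps.** Put $\chi=1+\|h\|^2/p^2$. Since $\alpha_0=\|g_0\|^2/g_0^TAg_0$, we have $\alpha_0L\to\chi$. It follows that

$$g_1\to(h,-\|h\|^2/p),\qquad\|g_1\|^2\to\chi\|h\|^2,\qquad\beta_1\to\chi-1,\qquad u_1\to-\chi h.$$

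The first two steps are linear CG steps. Thus $d_1^TAg_0=0$, and $g_2$ is orthogonal to $g_0$, $g_1$ and $Ag_0$. Consequently $d_2^TAg_0=0$ and $g_3^Tg_0=0$.

Any vector $(u,q)$ orthogonal to $Ag_0$ satisfies $Lq=-u^TBh_0/p_0$. If $u$ stays bounded, then $q\to0$ and $Lq^2\to0$. We apply this in turn to $d_1$, $g_2$ and $d_2$. First,

$$d_1\to(-\chi h,0),\qquad g_2\to(h',0),\qquad\text{where}\quad h'=h-a_1Bh,\quad a_1=\frac{\|h\|^2}{h^TBh}.$$

Here $h'\ne0$ and $h'\perp h$. Since $\|d_1\|^2/\|g_1\|^2\to\chi$, the factor $\omega_2$ from Theorem 2.1 tends to

$$\omega=\frac1{1+\tau(\chi-1)}\in(0,1).$$

With $\gamma=\|h'\|/\|h\|$, we then obtain

$$d_2\to(u,0),\qquad u=-h'-\omega\gamma^2h,\qquad h_3\to h''=h'+a_2Bu,\qquad a_2=\frac{\|h'\|^2}{u^TBu}.$$

Using $Bh=(h-h')/a_1$, we find

$$u^Th''=0,\qquad h^Th''=a_2u^TBh=\frac{a_2}{a_1}(1-\omega)\|h'\|^2>0. \tag{4.3}$$

Hence $h''\ne0$. Since $g_3^Tg_0=0$, we also have $p_3\to-h^Th''/p\ne0$.

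By Theorem 2.1, $g_3^Ty_2\ge\|g_3\|^2$, so $\beta_3$ has a positive limit. Therefore $d_3+g_3$ tends to a nonzero multiple of $(u,0)$, which is orthogonal to $(h'',0)$ and to $v$. The limit state has $t=0$ and $z\ne0$. By Lemma 3.5, Theorem 3.4 eventually applies from a fixed index $k_0$, and $h_k\to h''$ for every fixed $k\ge3$.

**II. The first component of $h''$ is nonzero.** We have $h''=R(B)h$, where

$$R(\lambda)=(1-a_1\lambda)(1-a_2\lambda)-a_2\omega\gamma^2\lambda.$$

Let $\theta_1<\theta_2$ be the eigenvalues of the compression of $B$ to the plane $S=\operatorname{span}\{h,Bh\}$. Then $\lambda_1\le\theta_1<1/a_1<\theta_2$. Choose an orthonormal eigenbasis of the compression in which $h=(c_1,c_2)$ with $c_1,c_2>0$.

In this basis $Bh$ has signs $(+,+)$ and $h'$ has signs $(+,-)$. The vector $h'+\gamma^2h$ has a positive first coordinate and is orthogonal to $Bh$, so it has signs $(+,-)$. Hence so does

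$$-u=(1-\omega)h'+\omega(h'+\gamma^2h).$$

The projection of $h''$ onto $S$ is $(R(\theta_1)c_1,R(\theta_2)c_2)$. By (4.3), it is orthogonal to $u$ and has positive inner product with $h$, so both its coordinates are positive. Thus $R(\theta_1)>0>R(1/a_1)$. Since $R$ is convex, $R(\lambda_1)>0$, and the first component $R(\lambda_1)h^{(1)}$ of $h''$ is nonzero.

**III. This component decays slowly.** On $K'$ the ratio $\|d_k\|/\|g_k\|$ is bounded. So there is $\vartheta<1$, depending only on $\tau$, such that

$$\beta_k\|d_{k-1}\|=\big(\|d_k\|^2-\|g_k\|^2\big)^{1/2}\le\vartheta\|d_k\|\qquad(k\ge k_0).$$

Together with (3.9) and $\|d_j\|\ge\|h_j\|$, this gives

$$\beta_{j+1}\cdots\beta_k\le\vartheta^{k-j}\frac{\|d_k\|}{\|d_j\|}\le C_0\Big[\vartheta\Big(1+\frac{C_0^2M}L\Big)\Big]^{k-j}\qquad(k\ge j\ge k_0). \tag{4.4}$$

Put $m_k=-d_k^{(1)}/g_k^{(1)}$. As long as the denominators are nonzero,

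$$g_{k+1}^{(1)}=(1-\alpha_k\lambda_1m_k)\,g_k^{(1)},\qquad m_{k+1}=1+\frac{\beta_{k+1}m_k}{1-\alpha_k\lambda_1m_k}. \tag{4.5}$$

By Part II and Lemma 3.5, eventually $|m_{k_0}|\le m_*$ for a fixed number $m_*$. Set

$$\vartheta_1=\frac{1+\vartheta}2,\qquad\bar m=C_0\Big(m_*+\frac1{1-\vartheta_1}\Big),$$

and take $L$ so large that $\vartheta(1+C_0^2M/L)\le\vartheta_1(1-C_0\bar m/\kappa)$.

Suppose that $|m_i|\le\bar m$ for $k_0\le i<k$. Then $1-\alpha_i\lambda_1m_i\ge1-C_0\bar m/\kappa>0$ for these $i$. Unrolling (4.5) and using (4.4), we get

$$|m_k|\le\frac{C_0}{1-\vartheta_1}+C_0m_*\vartheta_1^{k-k_0}\le\bar m.$$

By induction, this holds for all $k\ge k_0$. Hence there is a fixed $k_1\ge k_0$ such that $|m_k|\le2C_0/(1-\vartheta_1)$ for $k\ge k_1$. Put $C=2C_0^2/(1-\vartheta_1)$, which depends only on $\tau$. For $\kappa>C$, (4.5) and (3.9) give

$$|g_k^{(1)}|\ge(1-C/\kappa)^{k-k_1}|g_{k_1}^{(1)}|\qquad(k\ge k_1),$$

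and $g_{k_1}^{(1)}\to R(\lambda_1)h^{(1)}\ne0$.

Finally, $\|x_k-x^*\|_A\ge|g_k^{(1)}|/\sqrt{\lambda_1}$ and $\|x_0-x^*\|_A\le\|b\|/\sqrt{\lambda_1}$. This proves the lower bound for $k\ge k_1$. It follows for $k<k_1$ because the error is decreasing. □

**Remark 4.2.** Take $c<1$. For $L\ge L_0$, $\kappa\ge2C$ and $\epsilon\le c^2$, the number of iterations needed for relative error $\epsilon$ lies between

$$\frac\kappa{4C}\log\frac1\epsilon\qquad\text{and}\qquad\Big\lceil\frac\kappa2\log\frac1\epsilon\Big\rceil.$$

For $\tau=0$ it is at most $n$. So an arbitrarily small fixed share of $\|d_{k-1}\|^2$ in the denominator changes the order of the method. The third nonzero component of $b$ cannot be dispensed with, since otherwise the algorithm terminates in two steps.

For RMIL itself, the upper bound in (4.2) can be improved by an explicit factor. Let $\varpi=1.3247\ldots$ be the real root of $\varpi^3=\varpi+1$, so that $\varpi^7=7.159\ldots$

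**Theorem 4.3.** *In the setting of Theorem 4.1 with $\tau=1$,*

$$\limsup_{k\to\infty}\|x_k-x^*\|_A^{1/k}\le1-\frac{2\varpi^7-o(1)}\kappa\qquad(L\to\infty).$$

*Proof.* By (3.14), $\nu_{k+1}=\nu_kt_k^2/(1+t_k^2)+O(M/L)$ for $k\ge k_0$. Since $t_k$ is bounded on $K'$, we have $\nu_k=O(M/L)$ for all large $k$. The numbers $t_k$, $\rho_k$ and $\rho_k-t_k$ are bounded above and away from zero on $K'$. Hence, for large $k$, (3.14) gives

$$\rho_k-t_k=t_kt_{k-1}^2\big(1+O(M/L)\big),\qquad\rho_{k+1}(\rho_k-t_k)=(1+t_k\rho_k)\big(1+O(M/L)\big).$$

Let $\bar\rho$ and $\bar t$ be the geometric means of $\rho_k$ and $t_k$ over $N$ consecutive large indices. Shifting the indices by one changes these means by a factor $1+O(1/N)$. By Hölder's inequality, the geometric mean of a sum is at least the sum of the geometric means. Therefore, up to factors $1+O(M/L+1/N)$,

$$\bar\rho\ge\bar t+\bar t^3,\qquad\bar\rho\,\bar t^3\ge1+\bar t\bar\rho. \tag{4.6}$$

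Put $t_*=\sqrt\varpi$ and $\rho_*=t_*+t_*^3$. Then $\rho_*^2=\varpi^7$ and $\rho_*(t_*^3-t_*)=1$. Suppose that (4.6) holds exactly and that $\bar\rho<\rho_*$. The first inequality gives $\bar t<t_*$, and the second gives $\bar t>1$. Then $\bar\rho(\bar t^3-\bar t)<1$, which contradicts the second inequality. Since $(\bar\rho,\bar t)$ lies in a fixed compact subset of $(0,\infty)^2$, we conclude that $\bar\rho^2\ge\varpi^7-o(1)$ as $L,N\to\infty$.

Let $E_k=\|x_k-x^*\|_A^2$. Since the steps are exact and $p_kp_{k+1}<0$,

$$E_k-E_{k+1}=s_k^TAs_k\ge\frac{(p_{k+1}-p_k)^2}L\ge\frac{4\rho_k\rho_{k+1}\|h_k\|\|h_{k+1}\|}L.$$

Also $E_k\le\lambda_1^{-1}\|h_k\|^2(1+\rho_k^2/\kappa)$. With (3.9), this yields

$$\log\frac{E_{k+1}}{E_k}\le-\frac{4\rho_k\rho_{k+1}}\kappa\big(1-O(M/L)\big).$$

Sum over $N$ indices, bound the arithmetic mean of $\rho_k\rho_{k+1}$ below by its geometric mean, and let $N\to\infty$. The claim follows. □

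**Remark 4.4.** For $\tau=1$ and $\nu=0$, the recurrence (3.5) is

$$t_{k+1}=\frac1{t_kt_{k-1}^2}+\frac{t_k}{1+t_k^2}.$$

Its only positive constant solution is $t_*$, which describes a steady zigzag. The linearization there has determinant $2/\varpi^2>1$, so this zigzag is unstable. This is why the proof uses a trapping region, where Akaike's analysis [1] uses convergence to a zigzag. RMIL is also the most delicate member of the family: in (3.8) the leading factor $1/\tau$ equals one, and the return to $K$ is decided by the next term.

## 5. Application of the analysis to a penalty model

The function in Assumption 3.1 is the quadratic penalty function for

$$\min\psi(x)\quad\text{subject to}\quad v^Tx=0.$$

Let $\psi$ be strongly convex and twice continuously differentiable, with $\|\nabla^2\psi\|\le M$. Let $x_0$ be feasible, and write $\nabla\psi(x_0)=h+pv$ with $h\perp v$. Suppose that $h\ne0$ and $p\ne0$.

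Let $\bar x=x_0-ah$ minimize $\psi$ along the direction $-h$, and let $h'$ be the projection of $\nabla\psi(\bar x)$ onto $v^\perp$. Put

$$p'=\frac1p\,\nabla\psi(x_0)^T\Big[\nabla\psi(\bar x)-\nabla\psi(x_0)-\nabla^2\psi(x_0)(\bar x-x_0)\Big]. \tag{5.1}$$

None of these quantities depends on $L$.

**Theorem 5.1.** *In this setting, suppose that*

$$h'\ne0,\qquad p'\ne0,\qquad\|h'\|^2+p'^2+p'\|h\|^2/p>0. \tag{5.2}$$

*Then there is $c>0$ such that, for all sufficiently large $L$, Algorithm 1 with exact steps satisfies*

$$\|g_k\|\ge c\,(1-C_0^2M/L)^k\qquad\text{for all }k\ge0.$$

*Proof.* Let $L\to\infty$, and put $\chi=1+\|h\|^2/p^2$. Since $x_0$ is feasible, $g_0=h+pv$. Let $\bar H$ be the mean of $\nabla^2\psi$ over the first step. Then $\alpha_0=\|g_0\|^2/(g_0^T\bar Hg_0+Lp^2)$, so

$$x_1\to x_0,\qquad\bar H\to\nabla^2\psi(x_0),\qquad Lv^Tx_1\to-\frac{\|g_0\|^2}p,\qquad g_1\to h-\frac{\|h\|^2}pv.$$

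As $g_1^Tg_0=0$, we have $d_1=-g_1-(\|g_1\|^2/\|g_0\|^2)g_0\to-\chi h$ and $d_1^Ty_0=0$. The last relation reads $d_1^T(\bar H+Lvv^T)g_0=0$, whence

$$Lv^Td_1\to\frac\chi p\,h^T\nabla^2\psi(x_0)g_0.$$

The derivative of the penalty term along $x_1+\alpha d_1$ therefore tends to zero, uniformly for bounded $\alpha$. By strong convexity, $\alpha_1\to a/\chi$ and $x_2\to\bar x$. Hence $h_2\to h'$ and

$$p_2=v^T\nabla\psi(x_2)+Lv^Tx_1+\alpha_1Lv^Td_1\ \to\ v^T\nabla\psi(\bar x)-\frac{\|g_0\|^2}p+\frac ap\,h^T\nabla^2\psi(x_0)g_0.$$

Since $h^T\nabla\psi(\bar x)=0$, this limit is $p'$, and $h\perp h'$.

The number $g_2^Ty_1$ tends to the last expression in (5.2). So there is no restart, and $d_2+g_2$ tends to a nonzero multiple of $h$, which is orthogonal to $h'$ and $v$. Lemma 3.5 applies with $j=2$, and (3.10) gives the bound for $k\ge k_0$. The finitely many earlier gradients have nonzero limits. □

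For example, take $v=(0,0,1)^T$, $x_0=(1,1,0)^T$ and

$$\psi(x)=\tfrac12x^T\operatorname{diag}(1,2,1)\,x+x^{(3)}+\delta\log\cosh x^{(1)}.$$

As $\delta\downarrow0$, we have $\bar x\to(4/9,-1/9,0)^T$, $h'\to(4/9,-2/9,0)^T$ and $p'\to0$. Strict concavity of $\tanh$ on $(0,\infty)$ gives $p'\ne0$. So (5.2) holds for every small $\delta>0$. For a quadratic $\psi$ the number $p'$ vanishes, which is why Section 4 needed a third step.

## 6. Conclusion

With exact line searches, RMIL and its three-term variants, including NTTRMIL, have worst-case complexity $\Theta(\kappa\log(1/\epsilon))$ on strictly convex quadratics in every dimension $n\ge3$. This order is attained by every admissible initial gradient once one eigenvalue is sufficiently dominant. The same holds for every positive share of the RMIL denominator in the PRP formula. The gain of RMIL over the worst case of steepest descent on these problems is asymptotically more than sevenfold, but bounded.

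The results have three limits. They concern one dominant eigenvalue, and we do not determine the typical rate for other spectra. Entry into the trapping region is proved for exact steps, and inexact steps are allowed only afterwards. The constants $C$ and $\varepsilon_0$ come from a compactness argument and are not computed.

The only restart allowed in Algorithm 1 is the test $g_k^Ty_{k-1}\le0$, which never fires on the runs studied here. Other restart rules can avoid the slowdown. Restarting every second iteration gives Luenberger's partial CG method [12] on (4.1). Each of its cycles multiplies the $A$-norm error by at most $(\lambda_{n-1}-\lambda_1)/(\lambda_{n-1}+\lambda_1)$, whatever the value of $L$.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* **11** (1959) 1–16.

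[2] M.J. Colbrook, G. Stepaniants and A. Townsend, A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. Preprint arXiv:2609.04659 (2026).

[3] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method. *IBM J. Res. Dev.* **16** (1972) 431–433.

[4] Z. Dai, Comments on a new class of nonlinear conjugate gradient coefficients with global convergence properties. *Appl. Math. Comput.* **276** (2016) 297–300.

[5] Y.-H. Dai and L.-Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

[6] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. Preprint arXiv:2301.01530 (2023).

[7] G.E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.* **11** (1968) 57–76.

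[8] J.K. Hale, Asymptotic Behavior of Dissipative Systems. American Mathematical Society, Providence (1988).

[9] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* **49** (1952) 409–436.

[10] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. Preprint arXiv:2611.00727 (2026).

[11] J. Liu, Y. Feng and L. Zou, Some three-term conjugate gradient methods with the inexact line search condition. *Calcolo* **55** (2018) 1–16.

[12] D.G. Luenberger, Convergence rate of a penalty-function scheme. *J. Optim. Theory Appl.* **7** (1971) 39–51.

[13] J. Nocedal and S.J. Wright, Numerical Optimization, 2nd edition. Springer, New York (2006).

[14] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* **3** (1969) 35–43.

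[15] B.T. Polyak, The conjugate gradient method in extremal problems. *USSR Comput. Math. Math. Phys.* **9** (1969) 94–112.

[16] M.J.D. Powell, Some convergence properties of the conjugate gradient method. *Math. Program.* **11** (1976) 42–49.

[17] M. Rivaie, M. Mamat, L.W. June and I. Mohd, A new class of nonlinear conjugate gradient coefficients with global convergence properties. *Appl. Math. Comput.* **218** (2012) 11323–11332.

[18] N. Salihu, P. Kumam, S. Salihu and T. Seangwattana, Some three-term RMIL conjugate gradient methods with descent property for solving optimization problems with application. *RAIRO-Oper. Res.* **60** (2026) 1269–1286.

[19] L. Zhang, W. Zhou and D.-H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **26** (2006) 629–640.
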